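# From Attainable Wealths Back to the Market: A Realization Theory for Continuous Trading

Claude

*Autonomous unpublished manuscript*

## Abstract

The martingale method for optimal portfolios replaces a security market by its subspace of attainable wealths. This paper studies the reverse passage, with a reference measure given but no filtration.

First, a closed subspace of mean-zero wealths satisfies a Jensen inequality for biconvex functions if and only if it comes from a market, possibly with countably many securities, whose prices never jump together with unhedgeable risk. Second, two markets with the same attainable wealths must release information in the same order, except within jumps and within periods when the market is complete or prices are constant. Third, consider markets with finitely many securities whose price vectors are constant on no time interval. If unhedgeable risk arrives in every interval, then the attainable wealths determine such a market up to a continuous time change and a self-financing change of securities. So does the set of martingale measures.

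## 1. Introduction

A security market has two descriptions. The dynamic one consists of a filtration and a price process. The static one is the linear space $C$ of terminal wealths that can be reached from zero initial capital.

Pliska (1984) showed how much is gained by passing from the first to the second: the investor maximizes a concave functional over $C$, and only afterwards looks for a trading strategy. He carried this out for complete markets, where $C$ is a hyperplane. He identified the description of $C$ as the obstacle in incomplete markets. He closed by comparing attainability with reachability and suggesting that the concepts of linear system theory be developed for stochastic models.

The optimization problem has since been solved in great generality, notably by Karatzas, Lehoczky, Shreve, and Xu (1991) and Kramkov and Schachermayer (1999). Jacka (1992) and Ansel and Stricker (1994) characterized the attainable claims of a given market. Delbaen (2006) studied which sets of measures are the martingale measures of a price process. Duffie and Huang (1985) counted the securities needed for completeness. In all of this work the filtration is given.

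System theory asks the converse questions (Kalman, Falb, and Arbib, 1969). Which external descriptions come from a system? Is that system unique? How small can it be? The purpose of this paper is to answer such questions for markets, with the filtration as the unknown.

Every closed space of mean-zero wealths comes from a one-period market with countably many securities, so the existence question needs a restriction. The one used here is that prices never jump at the same time as a bounded martingale orthogonal to them. This covers every market with continuous prices. Theorem (3) says that $C$ comes from such a market, with at most countably many securities, exactly when
$$E f(X,Y)\ge f(0,0)$$
for all vectors $X$ of attainable wealths, all vectors $Y$ of bounded mean-zero variables orthogonal to $C$, and all Lipschitz $f$ that are convex in each of the two arguments. The condition does not mention time. The filtration is constructed from it, on the original probability space.

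Uniqueness fails for complete markets, since a hyperplane records nothing about the flow of information. Theorem (10) and Corollary (12) show that, apart from the order of events within a jump, complete periods and periods of constant prices are the only sources of failure. If there are no such periods, Theorem (16) gives the analogue of Kalman's isomorphism theorem for markets with finitely many securities.

The second fundamental theorem of Harrison and Pliska (1983) thus has a counterpart at the opposite extreme. In a complete market the set of martingale measures is a point. Under the hypotheses of Theorem (16) it determines the whole model, up to the clock and the choice of securities. If prices are also continuous, no rearrangement of information reduces the number of securities below the rank of the volatility (Corollary (17)).

Two ideas are borrowed. The duality between biconvex functions and martingales that move one argument at a time is due to Aumann and Hart (1986); see Pedregal (1993) for the version concerning laminates. It produces martingales on an enlarged probability space, and the main work in Theorem (3) is to remove the enlargement. The principle that overlapping decompositions force a degenerate structure goes back to Gorman (1968) for separable utility, and to the decomposition theory of finite structures surveyed by Möhring and Radermacher (1984). Here it is proved for subspaces of $L^1$ and arbitrary $\sigma$-fields. Related conflicts between symmetry and dynamic consistency appear in Kupper and Schachermayer (2009) and Epstein and Seo (2010). Armstrong (2018) classifies several kinds of markets, including complete ones, up to isomorphism.

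Section 2 formulates the model. Section 3 treats existence, and Section 4 compares arbitrary realizations. Section 5 proves uniqueness, Section 6 gives examples, and Section 7 lists what remains open.

## 2. Formulation and Preliminaries

Let $(\Omega,\mathcal F,Q)$ be a complete probability space with $L^1$ separable, and fix $T<\infty$. Here $Q$ is the reference measure, $E$ is expectation under $Q$, and $E_{\mathcal G}=E[\,\cdot\mid\mathcal G]$. All $\sigma$-fields contain the null sets. Relations between events hold up to null sets, and uncountable unions and intersections are essential ones.

A *market* $(\mathbb F,Z)$ consists of

- a right continuous filtration $\mathbb F=\{\mathcal F_t;\,0\le t\le T\}$ with $\mathcal F_0$ trivial and $\mathcal F_T=\mathcal F$, and
- a finite or countable family $Z=(Z^k)$ of càdlàg martingales, the discounted prices of the risky securities.

Prices are not required to be positive. An *elementary gain* is a variable $1_A(Z^k_t-Z^k_s)$ with $s\le t$ and $A\in\mathcal F_s$. The market *realizes* $C$ if $C$ is the closed linear span in $L^1$ of its elementary gains. An integrable variable $X$ is identified with the martingale $X_t=E[X\mid\mathcal F_t]$.

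From now on $C$ is any closed subspace of $L^1$ whose elements have mean zero. The *unhedgeable risks* are the elements of
$$N=\{Y\in L^\infty: EY=0,\ E[XY]=0\text{ for all }X\in C\}.$$
By the Hahn–Banach theorem,

(1) $\qquad C=\{X\in L^1: EX=0,\ E[XY]=0\text{ for all }Y\in N\}.$

Fix a sequence $(\xi^i)$ dense in $C$, and a sequence $(\eta^j)$ in $N$ that is dense in $N$ for the $L^2$ norm.

A $\sigma$-field $\mathcal G$ is called a *cut* of $C$ if
$$g\,(X-E_{\mathcal G}X)\in C\qquad\text{for all }X\in C,\ g\in L^\infty(\mathcal G).$$
In words, an investor who knows $\mathcal G$ may take any position in the unrealized part of an attainable wealth. The operator $X\mapsto g(X-E_{\mathcal G}X)$ is its own adjoint, so for a cut it also maps $N$ into $N$.

**(2) Proposition.**

(i) *If $(\mathbb F,Z)$ realizes $C$, then $\mathcal F_\tau$ is a cut for every stopping time $\tau$, and $X_tY_t$ is a martingale for all $X\in C$, $Y\in N$.*

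(ii) *If $\mathbb F$ is a filtration as above and every $\mathcal F_t$ is a cut, then $\mathbb F$ and the prices $E[\xi^i\mid\mathcal F_t]$ realize $C$.*

(iii) *If a market with finitely many securities realizes $C$, then $C$ is the set of terminal values of those stochastic integrals $\int\phi\,dZ$ that are martingales. This is the attainable set of Pliska (1984).*

**Proof.** (i) If $X$ is an elementary gain and $B\in\mathcal F_t$, then $1_B(X-X_t)$ is an elementary gain. Hence $\mathcal F_t$ is a cut. Stopping times with finitely many values follow by summation, and the others by approximation from above. The equality $E[1_B(X-X_t)Y]=0$ gives the martingale property.

(ii) The elementary gains lie in $C$ and include every $\xi^i$.

(iii) The set described contains the elementary gains. It is closed in $L^1$ by the theorem of Yor (1978); see Delbaen and Schachermayer (2006, Ch. 15) for the vector case. Conversely, let $G=\int\phi\,dZ$ be a martingale and let $Y\in N$. By (i), $[Z,Y]$ is a local martingale. So is $[G,Y]=\int\phi\,d[Z,Y]$, which has locally integrable variation because $Y$ is bounded. Thus $GY$ is a local martingale of class (D), and $E[G_TY]=0$. Now apply (1). ∎

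Three properties of a market will be used.

- It is *separated* if $\Delta Z^k\,\Delta Y=0$ for all $k$ and all $Y\in N$.
- It is *nowhere idle* if, almost surely, there is no time interval on which all the $Z^k$ are constant.
- It is *nowhere complete* if, almost surely, there is no time interval on which all the martingales $\eta^j$ are constant.

By Doob's inequality the last property does not depend on the choice of $(\eta^j)$.

## 3. Main Results: Existence of a Realization

A function $f(x,y)$ on $\mathbb R^n\times\mathbb R^n$ is *biconvex* if it is convex in $x$ for each $y$ and convex in $y$ for each $x$.

**(3) Theorem.** *The space $C$ is realized by a separated market, with at most countably many securities, if and only if*

(4) $\qquad E f(X,Y)\ge f(0,0)$

*for every $n$, all $X\in C^n$ and $Y\in N^n$, and every Lipschitz biconvex $f$.*

**Proof.** Necessity is Step 1. For sufficiency, Step 2 builds continuous martingales on a larger space. Steps 3 and 4 find stopping times at which the added randomness has no effect, and Steps 5 and 6 assemble them into a market.

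*Step 1: Necessity.* Consider a separated realization, and let $X\in C$, $Y\in N$. The martingale $X$ is an almost surely uniform limit of combinations of elementary gains, so $\Delta X\Delta Y=0$. By (2i), $[X,Y]$ is a local martingale. It is continuous and of finite variation, so it vanishes.

Now take vectors $X,Y$. By mollification one may assume $f$ is smooth. Itô's formula for $f(X_t,Y_t)$ has no mixed second order terms, and each jump moves only one argument. Biconvexity makes the remaining second order terms and the jump terms nonnegative. Hence $f(X_t,Y_t)$ is a local submartingale. It is of class (D) since $f$ is Lipschitz, and (4) follows.

*Step 2: An embedding.* Assume (4). Let $\mathcal L_n$ be the set of laws of $(M_1,L_1)$, where $M,L$ are continuous $\mathbb R^n$-valued martingales on $[0,1]$, on any filtered space, null at zero, with all $\langle M^i,L^j\rangle=0$. Tossing a coin at time zero shows that $\mathcal L_n$ is convex.

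The law $\lambda_n$ of $(\xi^1,\dots,\xi^n,\eta^1,\dots,\eta^n)$ lies in the closure of $\mathcal L_n$ for the Wasserstein distance $W_1$. Suppose not. Separation in the Kantorovich–Rubinstein norm gives a Lipschitz $f$ with $\int f\,d\lambda_n<f_*(0)$, where
$$f_*(z)=\inf_{\nu\in\mathcal L_n}\int f(z+w)\,\nu(dw).$$
Then $f_*$ is finite and Lipschitz, and $f_*\le f$. It is also biconvex. Indeed, if $z$ lies on a segment parallel to one of the two factors, one can run a continuous martingale from $z$ to the endpoints during $[0,\frac12]$, and then continue nearly optimally from the endpoint reached. So (4) gives $f_*(0)\le\int f_*\,d\lambda_n\le\int f\,d\lambda_n$, a contradiction.

For each $n$ choose a pair whose terminal law is within $1/n$ of $\lambda_n$. List its coordinates in the order $M^1,L^1,M^2,L^2,\dots$, followed by zeros, and call them $R^{n,k}$. Change time by the inverse of the clock
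$$t+\sum_k2^{-k}\frac{\langle R^{n,k}\rangle_t}{1+\langle R^{n,k}\rangle_t},$$
obtaining continuous martingales on $[0,2]$ that are constant after the clock ends.

For fixed $k$ the terminal values are uniformly integrable in $n$, so the total brackets are bounded in probability. Where the total bracket is at most $c$, the time changed bracket is $2^k(1+c)^2$-Lipschitz. The brackets are therefore tight in $C[0,2]$, and so are the martingales, which are time changed Brownian motions.

Take a weak limit point in $C[0,2]^{\mathbb N}$. Its coordinates are martingales in their joint filtration, by uniform integrability. The products $M^iL^j$ are local martingales, since that property passes to weak limits of continuous processes (Jacod and Shiryaev, 2003, Sec. IX.1). Rescale time to $[0,1]$ and let $\{\mathcal A_t\}$ be the usual augmentation of this filtration.

Put $C_2=C\cap L^2$, and let $N_2$ be the $L^2$ closure of $N$. By (1),

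(5) $\qquad L^2(\mathcal F)=\mathbb R\oplus C_2\oplus N_2 .$

In particular the $\xi^i$ and $\eta^j$ generate $\mathcal F$. They have the same joint law as the terminal values of the limit, so $\mathcal F$ may be identified with the $\sigma$-field those terminal values generate.

For the rest of the proof write $f_t=E[f\mid\mathcal A_t]$. By density and Doob's inequality, this martingale is continuous and starts at $Ef$ for every $f\in L^1(\mathcal F)$. Likewise $\langle X,Y\rangle=0$ for all $X\in C$ and $Y\in N_2$. The roles of $C_2$ and $N_2$ are now symmetric, and each statement in Steps 3 and 4 also holds with them exchanged.

*Step 3: Integrals that are $\mathcal F$-measurable.* Write $H\cdot X$ for a stochastic integral and for its terminal value. Square integrable integrals against elements of $C_2$ are orthogonal to those against elements of $N_2$. By (5), an integral of the first kind belongs to $C_2$ as soon as it is $\mathcal F$-measurable.

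Choose mean-zero $f^i$ with $|f^i|\le1$ that span a dense subspace of $C_2\oplus N_2$, and decompose $f^i=X^i+Y^i$ by (5). Since $\langle f^i\rangle=\langle X^i\rangle+\langle Y^i\rangle$, both parts are BMO martingales. The maximum of a BMO martingale has an exponential moment (Kazamaki, 1994, Ch. 2). Set
$$a=\sum_i2^{-i}\langle X^i\rangle,\qquad b=\sum_i2^{-i}\langle Y^i\rangle .$$
Elements of $C_2$ are constant on the intervals where $a$ is constant, and similarly for $N_2$ and $b$.

Let $X\in C_2$ and $Y\in N_2$ have moments of all orders. Integration by parts gives $XY=Y\cdot X+X\cdot Y$. The left side is $\mathcal F$-measurable, so comparison with its decomposition (5) yields

(6) $\qquad Y\cdot X\in C_2,\qquad X\cdot Y\in N_2.$

These integrals again have all moments. By iteration, $p(X)\cdot Y\in N_2$ for every polynomial $p$.

If $X$ is BMO, the measure $E\int 1_{\{X_t\in dx\}}\,d\langle Y\rangle_t$ has an exponential moment, so polynomials are dense in its $L^2$ space. A further approximation in $Y$ gives

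(7) $\qquad h(X)\cdot Y\in N_2$ for all BMO $X\in C_2$, all $Y\in N_2$, and all bounded Borel $h$.

*Step 4: Good stopping times.* For a predictable set $\Lambda$ put
$$\tau_\Lambda=\inf\Big\{t:\int_0^t1_\Lambda\,db>0\Big\}\wedge1 .$$

*Claim.* If $1_\Lambda\cdot Y\in N_2$ for all $Y\in N_2$, then $X_{\tau_\Lambda}\in C_2$ for all $X\in C_2$.

It suffices to treat $X=X^i$. Put $V^j=1_\Lambda\cdot Y^j$, let $\Gamma$ be the predictable set on which all the $V^j$ vanish, and put $U=1_\Gamma\cdot X$. Repeated use of the exchanged form of (7) shows that $U\in C_2$.

Let $Y\in N_2$ have all moments, and set $V=1_\Lambda\cdot Y$. This process vanishes on $\Gamma$, being a limit of combinations of the $V^j$. Thus $V\cdot U=0$, and (6) gives $UV\in N_2$. Consequently
$$E[U^2V]=E[U\,(UV)]=0 .$$
Take for $Y$ the $N_2$-component $W$ of $U^2$, which has all moments by the Burkholder inequalities. The result is $E\int1_\Lambda\,d\langle W\rangle=0$. Hence the martingale $E[U^2\mid\mathcal A_t]$ has zero bracket with each $V^j$.

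Now compute $E[U^2V^j\mid\mathcal A_t]$ in two ways. By what was just shown, it equals $E[U^2\mid\mathcal A_t]\,V^j_t$. Since $U\in C_2$ while $V^j$ and $UV^j$ lie in $N_2$, it also equals $U_t^2V^j_t$. Therefore
$$\big(E[U^2\mid\mathcal A_t]-U_t^2\big)\,V^j_t=0\qquad\text{for all }t\text{ and }j.$$
If $\tau_\Lambda<1$, there are times arbitrarily close to $\tau_\Lambda$ at which some $V^j$ is nonzero. By continuity the conditional variance of $U$ vanishes at $\tau_\Lambda$, as it also does if $\tau_\Lambda=1$. So $U=U_{\tau_\Lambda}$. Finally $\Gamma\supset[0,\tau_\Lambda]$, whence $U=X_{\tau_\Lambda}$. This proves the claim.

Call a stopping time $\rho$ *good* if $f_\rho$ is $\mathcal F$-measurable for every $f\in L^1(\mathcal F)$. Equivalently, stopping at $\rho$ preserves $C_2$ and $N_2$. The times $0$ and $1$ are good. Good times are closed under decreasing limits. They are closed under minima and maxima because
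$$f_{\rho\wedge\rho'}=(f_\rho)_{\rho'},\qquad f_{\rho\vee\rho'}=f_\rho+f_{\rho'}-f_{\rho\wedge\rho'} .$$

Let $X\in C_2$ be BMO, let $\delta>0$, and put $\Lambda=\{|X_t|>\delta\}$. Then $\tau=\tau_\Lambda$ is good. Indeed, stopping at $\tau$ preserves $C_2$, by (7) and the claim. The exchanged claim, applied to the set $(\tau,1]$, then shows that $N_2$ is preserved by stopping at
$$\sigma=\inf\{t:a_t>a_\tau\}\wedge1 .$$
On $\{\sigma>\tau\}$ the process $X$ is constant on $[\tau,\sigma]$, and the definition of $\tau$ forces $|X_\tau|>\delta$. Thus for $Y\in N_2$,
$$Y_\tau=Y_\sigma-(1_\Lambda\cdot Y)_\sigma\in N_2 .$$
Denote this good time by $\tau(X,\delta)$. For BMO $Y\in N_2$ define the good time $\tau'(Y,\delta)$ in the same way, with $a$ in place of $b$.

*Step 5: The filtration.* Let $\mathcal R$ be the smallest family that contains $0$ and $1$ and is closed under minima, maxima, and the operations
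$$\rho\mapsto\tau(X^i-X^i_\rho,\delta),\qquad\rho\mapsto\tau'(Y^i-Y^i_\rho,\delta)$$
for rational $\delta>0$. It is a countable family $\rho_1,\rho_2,\dots$ of good times.

Define $\sigma_d\in\mathcal R$ for dyadic $d\in[0,1]$ as follows. Start with $\sigma_0=0$ and $\sigma_1=1$. At stage $n$, assign to the midpoint of each pair of neighbors $d<d'$ the time $(\rho_n\vee\sigma_d)\wedge\sigma_{d'}$. Then $\sigma_d$ increases with $d$, and along each path every $\rho_n$ equals some $\sigma_d$.

Choose weights $w_d>0$ with sum $T$, put $\beta_d=\sum_{e\le d}w_e$, and set
$$\theta_t=\inf\{\sigma_d:\beta_d>t\}\quad(t<T),\qquad\theta_T=1 .$$
Each $\theta_t$ is good. The paths of $\theta$ are increasing and right continuous, with $\theta_t=\sigma_d$ on $[\beta_d-w_d,\beta_d)$.

Define $\mathcal F_t=\mathcal F\cap\mathcal A_{\theta_t}$. Goodness gives $E[f\mid\mathcal F_t]=f_{\theta_t}$ for $f\in L^1(\mathcal F)$. This filtration is right continuous, $\mathcal F_0$ is trivial, and $\mathcal F_T=\mathcal F$.

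For $X\in C$ and $Y\in N$, the product $X_sY_s$ is a local martingale of class (D). Hence, for $g\in L^\infty(\mathcal F_t)$, the $\mathcal F$-measurable variable $g(X-X_{\theta_t})$ has mean zero and annihilates $N$. By (1), $\mathcal F_t$ is a cut, and (2ii) supplies a market realizing $C$.

*Step 6: This market is separated.* Write $\mathbf X=(X^i)$ and $\mathbf Y=(Y^i)$. Fix a path and a time $t$ with $u=\theta_{t-}<v=\theta_t$. No member of $\mathcal R$ takes a value in $(u,v)$, and $u$ is the supremum of their values in $[0,u]$.

The measure $db$ does not charge $\{s\in(u,v):\mathbf X_s\ne\mathbf X_u\}$. Otherwise it charges $\{s\in(u,v):|X^i_s-X^i_u|>2\delta\}$ for some $i$ and rational $\delta$. Choose $\rho\in\mathcal R$ such that $\rho\le u$ and $X^i$ oscillates by less than $\delta/2$ on $[\rho,u]$. Then $\tau(X^i-X^i_\rho,\delta)$ lies in $(u,v)$, which is impossible.

So $\mathbf Y$ is constant on each subinterval of $(u,v)$ throughout which $\mathbf X\neq\mathbf X_u$, and the same holds with $\mathbf X$ and $\mathbf Y$ exchanged. Let $s_X$ be the last time in $[u,v]$ at which $\mathbf X=\mathbf X_u$, and define $s_Y$ likewise. If $s_X\le s_Y$, then $\mathbf Y$ is constant on $[s_X,v]$, so $\mathbf Y_v=\mathbf Y_{s_Y}=\mathbf Y_u$. In the other case $\mathbf X_v=\mathbf X_u$. Thus $\mathbf X_\theta$ and $\mathbf Y_\theta$ have no common jumps.

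It remains to pass to all of $N$ and $C$. Each $Y\in N$ is a uniform limit in probability of combinations of the $Y^i$. For $X\in C$, take combinations of the $f^i$ converging to $X$ in $L^1$, with components $X^{(n)}$ and $Y^{(n)}$. Then
$$\langle X^{(n)}-X\rangle_1+\langle Y^{(n)}\rangle_1\to0$$
in probability, so $X^{(n)}\to X$ uniformly in probability. Hence $X_\theta$ and $Y_\theta$ have no common jumps. ∎

**Remark.** If $X$ is bounded, Step 1 gives (4) for every biconvex $f$, since such functions are locally Lipschitz.

## 4. Main Results: Comparison of Realizations

In this section $C$ is arbitrary, and (4) is not assumed. For $\sigma$-fields $\mathcal G,\mathcal H$ put
$$[\mathcal G\le\mathcal H]=\bigcap_{B\in\mathcal G}\{Q(B\mid\mathcal H)=1_B\}.$$
Each event on the right equals $\{Q(B\mid\mathcal H)\in\{0,1\}\}$. It follows that $[\mathcal G\le\mathcal H]$ is the largest $A\in\mathcal H$ such that $B\cap A\in\mathcal H$ for all $B\in\mathcal G$. It is the event on which $\mathcal H$ knows everything that $\mathcal G$ knows. Call $\mathcal G$ and $\mathcal H$ *comparable* if $[\mathcal G\le\mathcal H]\cup[\mathcal H\le\mathcal G]=\Omega$.

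Let $\mathcal G\subset\mathcal G'$ and $S\in\mathcal G$. The step from $\mathcal G$ to $\mathcal G'$ is

- *complete on $S$* if $E_{\mathcal G'}Y=E_{\mathcal G}Y$ on $S$ for all $Y\in N$;
- *idle on $S$* if $E_{\mathcal G'}X=E_{\mathcal G}X$ on $S$ for all $X\in C$;
- *degenerate* if it is complete on some $S\in\mathcal G$ and idle on $S^c$.

By (1), completeness on $S$ means that $1_S(f-E_{\mathcal G}f)\in C$ for all $f\in L^\infty(\mathcal G')$. Idleness on $S$ means that these variables lie in $N$.

**(8) Lemma.** *Let $\mathcal G$ and $\mathcal H$ be cuts, and let $U$ be the complement of $[\mathcal G\le\mathcal H]$. Let $\mathcal D$ be generated by $\mathcal G$ and the events $B\cap U$, $B\in\mathcal H$. Then $\mathcal D$ is a cut, and the step from $\mathcal G$ to $\mathcal D$ is degenerate.*

**Proof.** Write $\mathcal J=\mathcal G\vee\mathcal H$, $\hat X=E_{\mathcal J}X$, $f^\circ=f-E_{\mathcal G}f$, and $C^\circ=\{X\in C:E_{\mathcal G}X=0\}$.

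Take $X\in C^\circ$, $h\in L^\infty(\mathcal H)$, and a finite partition $\pi=\{A_i\}\subset\mathcal G$. Put $e=\sum\varepsilon_i1_{A_i}$ with signs $\varepsilon_i=\pm1$. Using in turn the cuts $\mathcal G$, $\mathcal H$, $\mathcal G$, one finds that
$$eX,\qquad h\,(eX-E_{\mathcal H}[eX]),\qquad \big(hX-he\,E_{\mathcal H}[eX]\big)^\circ$$
all lie in $C$. The average of $e\,E_{\mathcal H}[eX]$ over all choices of signs is
$$\sum_i1_{A_i}E_{\mathcal H}[1_{A_i}X]=p_\pi\,E[X\mid\mathcal H\vee\sigma(\pi)],\qquad p_\pi=\sum_i1_{A_i}Q(A_i\mid\mathcal H).$$
As $\pi$ is refined, $p_\pi$ decreases to a $\mathcal J$-measurable $p$ with $\{p<1\}=U$, and the conditional expectations converge in $L^1$ to $\hat X$. Hence

(9) $\qquad K_\varphi X:=\big(\varphi\,(X-p\hat X)\big)^\circ\in C^\circ$

for $\varphi=h$. Multiplication by elements of $L^\infty(\mathcal G)$ and a monotone class argument extend (9) to all $\varphi\in L^\infty(\mathcal J)$.

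Put $q=1-p$ and $\psi=\operatorname{sgn}\hat X$. Direct substitution gives
$$K_{\varphi\psi}X-K_\varphi K_\psi X=(\varphi\zeta)^\circ,\qquad \zeta=q\,\big(E_{\mathcal G}[q|\hat X|]+p|\hat X|\big).$$
So $(\varphi\zeta)^\circ\in C$ for all $\varphi\in L^\infty(\mathcal J)$. Note that $\zeta>0$ on $U\cap S_X$, where $S_X=\{E_{\mathcal G}[q|\hat X|]>0\}$. Let $S\in\mathcal G$ be the union of the $S_X$ over $X\in C^\circ$. Since $C$ is closed, one obtains:

(a) $\varphi^\circ\in C$ for every $\varphi\in L^\infty(\mathcal J)$ that vanishes off $U\cap S$;

(b) $\hat X=0$ on $U\setminus S$ for every $X\in C^\circ$.

Every $f\in L^\infty(\mathcal D)$ has the form $g+\varphi$, with $g\in L^\infty(\mathcal G)$ and $\varphi\in L^\infty(\mathcal J)$ vanishing off $U$. Thus (a) says that the step is complete on $S$, and (b) that it is idle on $S^c$.

Finally let $X\in C$. Degeneracy gives $E_{\mathcal D}X-E_{\mathcal G}X\in C$, so $X'=X-E_{\mathcal D}X\in C^\circ$. Since $E_{\mathcal J}X'=0$ on $U$, one has $fX'=gX'+K_\varphi X'\in C$. Therefore $\mathcal D$ is a cut. ∎

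**(10) Theorem.** *For every cut $\mathcal G$ there is a cut $\bar{\mathcal G}\supset\mathcal G$, reached from $\mathcal G$ by a degenerate step, that is comparable with every cut of $C$. Moreover, every $\sigma$-field between $\mathcal G$ and $\bar{\mathcal G}$ is a cut.*

**Proof.** Consider the cuts reached from $\mathcal G$ by a degenerate step. Along an increasing chain of them, the largest sets on which the steps are complete decrease. By martingale convergence the join of the chain is a cut, and the step to it is complete on the intersection of those sets and idle elsewhere. Zorn's lemma gives a maximal such cut $\bar{\mathcal G}$. Let the step to it be complete on $S$ and idle on $S^c$.

Let $\mathcal H$ be any cut, and apply Lemma (8) to $\bar{\mathcal G}$ and $\mathcal H$. This gives $U$, $\mathcal D$, and a set $S'\in\bar{\mathcal G}$ such that the step from $\bar{\mathcal G}$ to $\mathcal D$ is complete on $S'$ and idle elsewhere. It must be shown that
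$$U\subset O:=[\mathcal H\le\bar{\mathcal G}].$$
On $[\bar{\mathcal G}\le\mathcal G]$ the first step is trivial, so $S$ may be modified to agree with $S'$ there.

Let $A$ be the complement of $S\,\triangle\,S'$. The $\sigma$-field equal to $\mathcal D$ on $A$ and to $\bar{\mathcal G}$ off $A$ is a cut. The step from $\mathcal G$ to it is complete on $S$ and idle on $S^c$. By maximality it equals $\bar{\mathcal G}$, so $U\cap A\subset O$.

Next consider $S\setminus S'$. Let $B\in\bar{\mathcal G}$ be a subset of it with $Q(B\mid\mathcal G)\le1-\delta$ for some $\delta>0$. Put
$$k=\frac{1_B-Q(B\mid\mathcal G)}{1-Q(B\mid\mathcal G)} .$$
Then $k\in C$, with $k=1$ on $B$ and $k\le0$ elsewhere.

For $h\in L^\infty(\mathcal H)$ the variable $h(k-E_{\mathcal H}k)$ lies in $C$. It is $\bar{\mathcal G}\vee\mathcal H$-measurable and vanishes off $U$, so it is $\mathcal D$-measurable. The second step is idle on $B$, and therefore $1_B\,h\,(1-E_{\mathcal H}k)$ is $\bar{\mathcal G}$-measurable. Dividing by the same expression with $h=1$ shows that $B\cap\{E_{\mathcal H}k<1\}\subset O$. Hence
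$$Q(B\mid\mathcal H)=1\quad\text{on }B\setminus O.$$
Apply this to $B\cap B'$ and $B\setminus B'$ for arbitrary $B'\in\bar{\mathcal G}$. One gets $Q(B'\mid\mathcal H)=1_{B'}$ on $B\setminus O$, so $U\cap B\subset O$.

Such sets $B$ cover $S\setminus S'$. Indeed, $S\setminus S'$ is disjoint from $[\bar{\mathcal G}\le\mathcal G]$, so it is covered by events $\{\delta\le Q(B'\mid\mathcal G)\le1-\delta\}$ with $B'\in\bar{\mathcal G}$. Each of these is split by $B'$ into two parts of conditional probability at most $1-\delta$.

The set $S'\setminus S$ is treated in the same way, with $N$ in place of $C$ and with "complete" and "idle" exchanged. This proves comparability.

For the last assertion let $\mathcal G\subset\mathcal K\subset\bar{\mathcal G}$, $g\in L^\infty(\mathcal K)$, and $X\in C$. Write
$$g(X-E_{\mathcal K}X)=g(X-E_{\bar{\mathcal G}}X)+g(E_{\bar{\mathcal G}}X-E_{\mathcal K}X).$$
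The first term is in $C$. The second is $\bar{\mathcal G}$-measurable, has zero conditional mean given $\mathcal G$, and vanishes off $S$. So it too is in $C$. ∎

The next lemma translates comparability into the language of stopping times.

**(11) Lemma.** *If $\mathcal K$ is comparable with every $\mathcal F_t$, then $\mathcal F_{\sigma-}\subset\mathcal K\subset\mathcal F_\sigma$ for a stopping time $\sigma=\sigma(\mathcal K)$ that increases with $\mathcal K$.*

**Proof.** Let $r$ range over $T$ and the rationals in $[0,T]$. The events $A_r=[\mathcal K\le\mathcal F_r]$ increase with $r$, and $A_T=\Omega$. Put $\sigma=\inf\{r:\omega\in A_r\}$.

For $B\in\mathcal K$ one has $B\cap\{\sigma<t\}=\bigcup_{r<t}(B\cap A_r)\in\mathcal F_t$. So $\sigma$ is a stopping time and $\mathcal K\subset\mathcal F_\sigma$. For $B\in\mathcal F_t$ one has $B\cap\{t<\sigma\}=\bigcup_{r>t}(B\setminus A_r)$. This lies in $\mathcal K$, because $B\setminus A_r\in\mathcal F_r$ and $A_r^c\subset[\mathcal F_r\le\mathcal K]$. ∎

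**(12) Corollary.** *Let $(\mathbb F,Z)$ and $(\mathbb F',Z')$ realize $C$, and let $\tau$ be an $\mathbb F$-stopping time. There are a cut $\bar{\mathcal G}\supset\mathcal F_\tau$ comparable with every cut, an $\mathbb F$-stopping time $\sigma\ge\tau$, and an $\mathbb F'$-stopping time $\sigma'$ such that*
$$\mathcal F_{\sigma-}\subset\bar{\mathcal G}\subset\mathcal F_\sigma,\qquad\mathcal F'_{\sigma'-}\subset\bar{\mathcal G}\subset\mathcal F'_{\sigma'} .$$
*Almost surely, either all the $Z^k$ or all the $\mathbb F$-martingales $\eta^j$ are constant on $[\tau,\sigma)$.*

**Proof.** Apply Theorem (10) to $\mathcal G=\mathcal F_\tau$, and Lemma (11) to both filtrations. Replacing $\sigma$ by $\sigma\vee\tau$ preserves the inclusions.

Let $S\in\mathcal F_\tau$ be the set on which the step is complete. Every $\mathcal F_t$-measurable subset of $S\cap\{\tau\le t<\sigma\}$ belongs to $\bar{\mathcal G}$. On this event, therefore, each $Y\in N$ satisfies $Y_t=E[E_{\bar{\mathcal G}}Y\mid\mathcal F_t]=Y_\tau$. Off $S$ the same argument applies to the elements of $C$. ∎

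## 5. The Case of Nowhere Complete Markets

If there are no complete or idle periods, the waiting interval $[\tau,\sigma)$ in Corollary (12) is empty.

**(13) Proposition.** *Let $(\mathbb F,Z)$ be nowhere complete and nowhere idle, and let $(\mathbb F',Z')$ realize the same $C$. Then there is an increasing, right continuous family of $\mathbb F$-stopping times $\tau_s$, with $\tau_T=T$, such that*

(14) $\qquad\mathcal F_{\tau_s-}\subset\mathcal F'_s\subset\mathcal F_{\tau_s},\qquad0\le s\le T.$

**Proof.** In Corollary (12) with $\tau=t$ one must have $\sigma=t$, so $\bar{\mathcal G}=\mathcal F_t$. Thus each $\mathcal F_t$ is comparable with every cut. For $s<T$ let $\tau_s$ be the infimum of $\sigma(\mathcal F'_r)$ over rational $r\in(s,T)$. Lemma (11) and the right continuity of both filtrations give (14). ∎

The next lemma says that finitely many securities cannot compress an interval of trading into one jump.

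**(15) Lemma.** *Let $(\mathbb F,Z)$ and $(\mathbb F',Z')$ realize $C$. Suppose the first has $K<\infty$ securities and the second is nowhere idle. Then any increasing family of $\mathbb F$-stopping times satisfying (14) is almost surely strictly increasing.*

**Proof.** Otherwise there are fixed $s<s'$ for which $B=\{\tau_{s'}=\tau_s\}$ has positive probability. Write $\tau=\tau_s$ and choose $s=u_0<\dots<u_{K+1}=s'$. There are indices $k_0,\dots,k_K$ and a non-null event $B'\subset B$ on which each $Z'^{k_j}$ is nonconstant over $[u_j,u_{j+1}]$. Put
$$D^j=Z'^{k_j}_{u_{j+1}}-Z'^{k_j}_{u_j},\qquad X^j=E[D^j\mid\mathcal F_\tau]\in C.$$
By (14), $E[X^j\mid\mathcal F_{\tau-}]=0$, so the $\mathbb F$-martingale $X^j$ vanishes before $\tau$. By (2iii), $X^j=\langle\phi^j,\Delta Z_\tau\rangle$ for an $\mathcal F_{\tau-}$-measurable vector $\phi^j\in\mathbb R^K$.

These $K+1$ vectors are linearly dependent. Choose $\mathcal F_{\tau-}$-measurable $c_j$ with $\sum c_j^2=1$ and $\sum c_j\phi^j=0$. Then $M=\sum c_jD^j$ satisfies $E[M\mid\mathcal F_\tau]=0$.

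Let $s\le u\le s'$. By (14), the event $\{\tau_u=\tau\}$ is in $\mathcal F'_u$, and its $\mathcal F'_u$-measurable subsets are in $\mathcal F_\tau$. Hence $E[M\mid\mathcal F'_u]=0$ on this event, which contains $B$.

The $c_j$ are $\mathcal F'_s$-measurable, so on $[u_j,u_{j+1}]$ this martingale has the increments of $c_jZ'^{k_j}$. Thus every $c_j$ vanishes on $B'$, a contradiction. ∎

As in Pliska (1984), an *investor* maximizes $E\,u(X(\omega),\omega)$ over the attainable wealths, where $u$ is jointly measurable, concave and strictly increasing in wealth, and the expectation is well defined. A strategy is *admissible* if its gains process is a martingale.

**(16) Theorem.** *Let $(\mathbb F,Z)$ and $(\mathbb F',Z')$ be nowhere idle markets with finitely many securities, realizing $C$ and $C'$. Suppose the first is nowhere complete. Then the following are equivalent.*

(i) *Every investor has the same supremum of expected utility in the two markets.*

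(ii) $C=C'$.

(iii) *There are $\mathbb F$-stopping times $\tau_s$ and $\mathbb F'$-stopping times $\rho_t$ whose paths are mutually inverse increasing homeomorphisms of $[0,T]$, and matrices $\psi,\chi$ of admissible strategies, such that*
$$\mathcal F'_s=\mathcal F_{\tau_s},\qquad Z'_s=Z'_0+\int_0^{\tau_s}\psi\,dZ,$$
$$\mathcal F_t=\mathcal F'_{\rho_t},\qquad Z_t=Z_0+\int_0^{\rho_t}\chi\,dZ' .$$

*All three hold if the two markets have the same set of equivalent martingale measures.*

**Proof.** Clearly (ii) implies (i). Suppose (ii) fails, say $X\in C\setminus C'$. By (1) there is a mean-zero $Y$ annihilating $C'$ with $|Y|\le\frac12$ and $E[XY]>0$. Take $u(x,\omega)=(1+Y(\omega))\,w(x)$, where $w$ is smooth, concave, Lipschitz and strictly increasing, with $w(0)=0$ and $w'(0)=1$. Expected utility is at most zero on $C'$, but it is positive at $\varepsilon X$ for small $\varepsilon>0$. So (i) fails.

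Assume (ii) and take $\tau_s$ from Proposition (13). By Lemma (15) it is strictly increasing. For $s<r$, then, $\mathcal F_{\tau_s}\subset\mathcal F_{\tau_r-}\subset\mathcal F'_r$. Letting $r\downarrow s$ gives $\mathcal F'_s=\mathcal F_{\tau_s}$.

Put $\rho_t=\inf\{s:\tau_s>t\}\wedge T$. With $r$ rational, one has
$$B\cap\{\rho_t<s\}=\bigcup_{r<s}B\cap\{\tau_r>t\}\in\mathcal F'_s\qquad\text{for }B\in\mathcal F_t,$$
$$B\cap\{s<\rho_t\}=\bigcup_{r>s}B\cap\{\tau_r\le t\}\in\mathcal F_t\qquad\text{for }B\in\mathcal F'_s.$$
So $\rho_t$ is an $\mathbb F'$-stopping time with $\mathcal F'_{\rho_t-}\subset\mathcal F_t\subset\mathcal F'_{\rho_t}$.

Lemma (15), with the markets exchanged, shows that $\rho$ is strictly increasing. Therefore $\tau_0=0$, $\tau$ has no jumps, and $\mathcal F_t=\mathcal F'_{\rho_t}$ as before. To get the formulas for the prices, represent $Z'_T-Z'_0$ and $Z_T-Z_0$ by (2iii) and take conditional expectations. This proves (iii).

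Assume (iii). Each $\mathcal F'_s$ is a cut of $C$, and the coordinates of $Z'_T-Z'_0$ lie in $C$. Hence the elementary gains of the second market lie in $C$, and $C'\subset C$. The reverse inclusion is symmetric.

Finally, a bounded $Y$ belongs to $N$ exactly when $(1+\varepsilon Y)\,dQ$ is an equivalent martingale measure for all small $\varepsilon$. The martingale measures therefore determine $N$, and by (1) they determine $C$. ∎

The last result concerns the size of a realization. It puts no restriction on the second market.

**(17) Corollary.** *Let $(\mathbb F,Z)$ be nowhere complete and nowhere idle, with finitely many continuous prices. Put $\alpha=\sum_k\langle Z^k\rangle$, and suppose the matrix $d\langle Z\rangle/d\alpha$ has rank $m$ on a set of positive $dQ\,d\alpha$ measure. Then every market with the same attainable wealths has at least $m$ risky securities, whatever its filtration.*

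**Proof.** Let $(\mathbb F',Z')$ be such a market with $K'<\infty$ securities. Put $Z''_t=E[Z'_T\mid\mathcal F_t]$. This process is continuous, as are all $\mathbb F$-martingales closed by elements of $C$. So $Z''_{\tau_s}$ is $\mathcal F_{\tau_s-}$-measurable, and (14) gives $Z'_s=Z''_{\tau_s}$.

By (2i), the elementary gains of $Z'$ are attainable in the market $(\mathbb F,Z'')$, and hence so is all of $C$. By (2iii), $Z-Z_0$ is a stochastic integral against the $K'$ martingales $Z''$. Thus $m\le K'$. ∎

## 6. Examples: Stochastic Volatility and a Trinomial Market

Let $\mathbb F$ be generated by a $d$-dimensional Brownian motion $W$, and let $Z$ be a finite-dimensional martingale with $dZ=\Sigma\,dW$. Suppose the predictable matrix $\Sigma$ has rank $m$ almost everywhere, where $1\le m<d$. No Markov property is assumed.

The market is nowhere idle because $m\ge1$. Choose a predictable unit vector $\nu$ with $\Sigma\nu=0$. Then $\int\nu\,dW$ is a Brownian motion, and when stopped on leaving a bounded interval it belongs to $N$. So the market is nowhere complete.

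By Theorem (16), any nowhere idle market with finitely many securities and the same martingale measures has a continuously time changed Brownian filtration. In particular, with one stock and one independent volatility factor, releasing the volatility news ahead of the stock news by any fixed lag changes the attainable set. By Corollary (17), no market with fewer than $m$ securities offers the same wealths.

The hypothesis $m<d$ cannot be dropped. If $m=d$, then $C$ consists of all mean-zero wealths. Since separable atomless measure algebras are isomorphic, $\mathcal F$ is also generated by a one-dimensional Brownian motion. Its filtration and a single geometric Brownian motion realize the same $C$. Thus $d$ stocks in a complete market can be replaced by one if the information is rearranged, but they cannot be replaced by $d-1$ once an untraded Brownian factor is added.

For a subspace that fails the test of Theorem (3), let $\Omega$ have three equally likely points and let $C$ be spanned by $X=(3,-1,-2)$. Then $N$ is spanned by $Y=(-1,5,-4)$. The biconvex function $f(x,y)=(1+x)^+(1+y)^+$ has $f(X,Y)=0$ and $f(0,0)=1$. By the remark in Section 3, no separated market realizes $C$.

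## 7. Concluding Remarks

These results explain why incomplete markets have no description of $C$ as simple as a budget constraint. Under the hypotheses of Theorem (16), the subspace contains the entire filtration and price process, apart from the clock and the choice of securities. The static subproblem of the martingale method then loses nothing else.

Several questions are left open. Theorem (3) does not say when finitely many securities suffice, or when the prices can be taken continuous. It does not characterize the attainable sets of markets with finitely many securities in which hedgeable and unhedgeable risks jump together, although Section 4 and Theorem (16) apply to such markets. It would also be useful to know whether (4) need only be checked for $n$ up to some fixed bound.
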